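# Matching Privacy Limits for Non-Repeating Fingerprinting Attacks in Power-Law Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how many group-membership queries are needed to deanonymize one of $m$ users of a known bipartite network, when each group is queried at most once. Shariatnasab, Shirani and Anwar gave an upper bound, achieved by their augmented information threshold strategy (A-ITS), for popularity-based networks with power-law exponent $\alpha>2$. A two-stage strategy is proposed here, together with a converse for all adaptive non-repeating strategies. Both hold for arbitrary group sizes and victim distributions.

The bounds are then evaluated in the power-law model for a uniform victim and two-sided noise. The mean group size and the user-to-group ratio are taken to be $m^{o(1)}$, and the number of groups per user to exceed the identification threshold (by a constant factor if $\alpha\le2$). The minimum expected number of queries is found with its leading constant for every $\alpha>1$ other than $2$, and with its exponent for $\alpha=2$. It is below the cost of the A-ITS by an unbounded factor for $\alpha>2$, and by a power of $m$ for $\alpha=2$. For noiseless responses, constant mean degrees and $1<\alpha\le2$, the limiting success probability is found as a function of the query budget, except when $1/(2-\alpha)$ is an integer.

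## I. Introduction

Group memberships, visited locations and browsing records can all be described by a bipartite graph with users on one side and groups on the other. A few edges of such a graph often single out a user, especially when the groups involved are small [1]. In an active fingerprinting attack, the attacker knows the graph and asks an anonymous victim's device about one group at a time. The number of queries needed to name the victim measures the privacy that the network offers.

Wondracek et al. [2] demonstrated the attack in practice. Shirani, Garg and Erkip gave it an information-theoretic formulation [3]. They also introduced the information threshold strategy (ITS), with a first-order converse for independent and equiprobable edges [4]. The ITS was extended to growing network models in [5].

The closest work is that of Shariatnasab, Shirani and Anwar [6]. Their A-ITS queries the groups once each, from the largest down, until the information value of some user passes a threshold. For $\alpha>2$, Theorem 2 of [6] bounds its expected cost by the number of groups whose mutual informations, scaled by an unspecified constant, add up to $H(M)+\log\frac1\epsilon+i_{\max}$. Here $H(M)$ is the entropy of the victim's index and $i_{\max}$ is the largest information density. No lower bound is given.

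We show that the entropy is not the right threshold. An attacker who has spent $t$ queries can afford to examine almost $t$ suspects individually, since a wrong suspect is dismissed after a constant expected number of queries. It therefore needs about $\log t$ less information. This saving is of lower order in [4], where $t$ is logarithmic in $m$. In power-law networks $t$ is polynomial in $m$, and the saving changes the answer. The contributions are as follows.

- We give a two-stage strategy and a converse for all non-repeating strategies. Both are non-asymptotic and allow any group sizes, victim distribution and informative binary channel (Theorems 1 and 2).
- Let $J(t)$ be the total mutual information of the $t$ most informative groups. Under two-sided noise and two growth conditions, we show that $t$ queries identify the $te^{(1+o(1))J(t)}$ most likely users and essentially no others (Theorem 3).
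- For a uniform victim, two-sided noise and subpolynomial degree parameters above the identification threshold, we find the optimal cost in power-law networks: its leading constant for $\alpha\ne2$ and its exponent for $\alpha=2$ (Theorem 4). We prove that the A-ITS does not attain it (Corollary 1).
- For a uniform victim, noiseless responses, constant mean degrees and $1<\alpha\le2$, we find the limiting success probability and error floor, apart from the exponents $\alpha=2-1/i$ with integer $i$ (Theorem 5).

Forming a shortlist and then testing its members is an old idea. It appears with identity queries in [2], [3] and in noisy group testing in [7]. Our second stage uses only group queries and consists of Wald's sequential tests [8]. The converse combines the information-spectrum argument of [9] with a union bound over transcripts, a device used in adaptive data analysis [10].

*Notation:* We write $[m]=\{1,\dots,m\}$. Logarithms are natural, and query counts are rounded down. $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, $\zeta$ is the Riemann zeta function, and "w.h.p." means with probability tending to one.

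## II. Graph Generation, Group Sizes, and Fingerprint Memory

### A. Popularity-Based Generation Model

**Definition 1 (Popularity-Based Bigraph [6]).** There are $m$ users and $n=m/\beta$ groups. The groups receive independent initial popularities $\tau_j\in[m]$ with $P(\tau_j=k)\propto k^{-\alpha}$. In each of $\Delta=\mu n$ steps, where $\mu\ge1$, a group is selected with probability proportional to its current popularity. Its popularity grows by one, and a uniformly chosen non-member joins it. As in [5], no edge is added if the group is full.

Let $C_j$ be the number of times that group $j$ is selected. Its size is $d_j=\min\{C_j,m\}$, and we set $p_j=d_j/m$. The mean number of groups per user is $\lambda=\mu/\beta$ when no group is full. In limits for this model, $\alpha>1$ is fixed, $m\to\infty$, and

$$\log\mu+|\log\beta|=o(\log m).\tag{1}$$

This includes the regime of [6], in which $\mu$ and $\beta$ are constant.

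### B. The Share of the Largest Groups

Let $F(t)$ be the sum of the $t$ largest $C_j$, divided by $\Delta$. Define

$$\kappa=(\alpha-1)\zeta(\alpha),\qquad \gamma=\frac{\alpha-1}{\alpha-2}\quad(\alpha\neq2),\qquad N=nm^{1-\alpha}.$$

**Proposition 1 (Share of the Largest Groups).** Under (1), the following limits hold in probability.

(a) If $\alpha>2$, $t=o(n)$ and $t=m^{1-o(1)}$, then
$$\frac{F(t)}{(\kappa t/n)^{1/\gamma}}\to\frac1{(\alpha-2)\zeta(\alpha-1)}.$$

(b) If $\alpha=2$ and $0<y<1$, then $F(m^y)\to y$.

(c) If $1<\alpha<2$ and $s>0$, then $F(sN)\to f(s)\triangleq1-(1+\kappa s)^{1/\gamma}$.

*Proof.* See Appendix A.

### C. Memoryless Fingerprints

**Definition 2 (Bigraph with Prescribed Sizes).** Given sizes $d_1,\dots,d_n$, the member sets are independent and uniform among the subsets of $[m]$ of these sizes. In this model $\Delta$ denotes any number that is at least $\max\{n,\sum_jd_j\}$.

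Conditioned on the $C_j$, a popularity-based bigraph has this law. Let $R_{u,j}$ indicate that user $u$ belongs to group $j$. The row $\mathbf R_u=(R_{u,j})_{j\in[n]}$ is the *fingerprint* of $u$.

**Proposition 2 (Fingerprint Memory).** With prescribed sizes, the entries of each fingerprint are independent, with $P(R_{u,j}=1)=p_j$. For nonnegative nonincreasing functions $g_u$,

$$\mathbb E\prod_ug_u(\mathbf R_u)\le\prod_u\mathbb E\,g_u(\mathbf R_u).$$

This inequality also holds conditionally on the member sets of any fixed collection of groups.

*Proof.* The columns are independent, which gives the first claim. Each column is a uniform permutation of a fixed vector, so it is negatively associated. Independent negatively associated families are jointly negatively associated, and such families satisfy the product inequality on disjoint blocks of coordinates [11]. Conditioning on some columns leaves the law of the others unchanged. ∎

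## III. Attack Strategy and Fundamental Performance Limits

### A. Attack Scenario

**Ground-Truth and Scanned Graph:** As in [6], the attacker knows the graph $G$ exactly.

**Victim:** The victim $M\sim P_M$ is independent of $G$. Users are labelled so that $P_M(1)\ge\dots\ge P_M(m)$. We write $R_j=R_{M,j}$.

**Query Responses:** The response to group $j$ is a bit $Y_j$ with law $W_{R_j}$. Responses are independent given $G$ and $M$. We assume $v\triangleq|W_1(1)-W_0(1)|>0$. The noise is *two-sided* if all four probabilities $W_a(y)$ are positive. If the channel depends on an observed device type, as in [6], Theorems 1–3 apply after conditioning on that type.

**Definition 3 (Non-Repeating Strategy).** A strategy queries distinct groups, chosen using $G$, the earlier responses and private coins. After $Q$ queries it names a user $\hat M$. Over all such strategies, define

$$\pi^*(t)=\max P(\hat M=M,\ Q\le t),\qquad Q^*_\epsilon=\inf\{\mathbb EQ: P(\hat M\ne M)\le\epsilon\}.$$

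The ITS and the A-ITS are non-repeating. The restriction costs nothing if responses are noiseless or if a repeated query returns the same answer. The definition in [6] also permits repetitions with fresh noise. Our upper bounds remain valid there, but our lower bounds for noisy responses are not claimed there, except as stated in Remark 1.

The two quantities are related by

$$Q^*_\epsilon\ge t\,(1-\epsilon-\pi^*(t)),\qquad Q^*_\epsilon\le\frac{(1-\epsilon)t}{\pi^*(t)}\ \text{ if }\pi^*(t)\ge1-\epsilon.\tag{2}$$

The first bound holds because $P(Q>t)\ge1-\epsilon-\pi^*(t)$. For the second, run the best $t$-query strategy with probability $(1-\epsilon)/\pi^*(t)$, and otherwise guess at once.

### B. Shortlist Information Threshold Strategy

In this subsection and the next, the sizes are prescribed. Define

$$\overline W_j=p_jW_1+(1-p_j)W_0,\qquad X_{u,j}=\log\frac{W_{R_{u,j}}(Y_j)}{\overline W_j(Y_j)},\qquad X_j=X_{M,j}.$$

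The pairs $(R_j,Y_j)$ are independent of each other and of $M$, and $I_j=\mathbb EX_j$ is their mutual information. Label the groups so that $I_1\ge\dots\ge I_n$, and set

$$J(t)=\sum_{j\le t}I_j,\qquad S_t=\sum_{j\le t}X_j,\qquad V_t=\sum_{j>t,\ p_j\le1/2}R_jX_j.$$

**Attack Strategy:** The shortlist ITS (S-ITS) has parameters $t\in[n]$, $k\in[m]$, $L\ge1$ and $b>0$.

1. Query groups $1,\dots,t$. Give each user $u\le k$ the score $\sum_{j\le t}X_{u,j}$. Shortlist those whose score is at least $\log(k/L)$.
2. Test the shortlisted users in turn. To test $u$, go through the groups $j>t$ that contain $u$ and have $p_j\le1/2$. Query each one unless its response is already known, and add $X_{u,j}$ to the score of $u$. Name $u$ as soon as its score is at least $\log k+b$. Discard $u$ if the added terms sum to less than $-b$, or if its groups run out.

If every shortlisted user is discarded, an arbitrary user is named.

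**Theorem 1 (Achievability).** For all group sizes and all $P_M$, the S-ITS satisfies

$$\mathbb EQ\le t+\frac{(8b+18)L}{v^2},$$

$$P(\hat M=M)\ge P(M\le k)\,P\Big(S_t\ge\log\frac kL,\ \ S_t+V_t\ge\log k+b\Big)-2e^{-b}.$$

*Proof.* See Appendix B.

### C. Converse and the Query Threshold

A *blind rule* is a decision tree that reads $t$ distinct responses. It may depend on the group sizes but not on the member sets. Let $A$ be the set of groups that it reads. Call $\mathcal H\subseteq\{0,1\}^n$ *increasing* if it is closed under changing zeros to ones. Define

$$B_t(x,\mathcal H)=\max_{\text{blind rules}}P\Big(\sum_{j\in A}X_j>x,\ \mathbf R_M\in\mathcal H\Big),\qquad\ell_t=2+\log\frac\Delta t.$$

**Theorem 2 (Converse).** Fix any group sizes, any $P_M$ and any non-repeating strategy. For all $t\in[n]$, $k\ge1$, $x\ge0$ and increasing $\mathcal H$,

$$P(\hat M=M,\ Q\le t,\ \mathbf R_M\in\mathcal H)\le P(M<k)+B_t(x,\mathcal H)+3\sqrt{\frac{e^x\,t\,\ell_t}k},\tag{3}$$

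$$P(\hat M=M,\ S_n\le x)\le P(M<k)+\frac{e^x}k.\tag{4}$$

*Proof.* See Appendix C.

The last term of (3) limits what the attacker gains by consulting the member sets when it chooses queries. The gain is about $\log t+\log\ell_t$ nats, and the S-ITS gains about $\log t$.

**Theorem 3 (Query Threshold).** Fix a channel with two-sided noise and $\delta\in(0,1)$. Consider any sequence of group sizes, victim distributions and budgets $t\in[n]$ such that $J(t)/\log\ell_t\to\infty$. Then

$$\pi^*(t)\le P\big(M\le te^{(1+\delta)J(t)}\big)+o(1).$$

If also $\liminf\mathbb EV_t/\log t>1$, then

$$\pi^*(t)\ge P\big(M\le te^{(1-\delta)J(t)}\big)-o(1).$$

*Proof.* See Appendix D.

The A-ITS needs more than $\log(1/P_M(u))$ nats to name user $u$, and this is at least $\log u$. Theorem 3 replaces that requirement by $\log u-\log t$. Its second condition says that the unqueried groups hold enough information to test a shortlist.

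### D. Limits in Power-Law Networks

We now return to Definition 1, so probabilities include the randomness of the sizes.

**Theorem 4 (Two-Sided Noise).** Assume (1), a uniform victim and a fixed channel with two-sided noise. Let $D=D(W_1\|W_0)$, suppose that $\lambda D/\log m\to\rho$, and fix $\epsilon\in(0,1)$.

If $\rho<1$, every non-repeating strategy has vanishing success probability. For $\rho>1$ the following hold.

(a) If $\alpha>2$ and $1<\rho\le\infty$, then with $\psi=\log\mu+\frac{\log\lambda}{\alpha-2}$,
$$Q^*_\epsilon=(1-\epsilon+o(1))\,\frac n\kappa\left(\frac{(\alpha-2)\zeta(\alpha-1)\,\psi}{\lambda D}\right)^{\gamma}.$$

(b) If $\alpha=2$ and $1<\rho<\infty$, then $Q^*_\epsilon=m^{1/(1+\rho)+o(1)}$.

(c) If $1<\alpha<2$ and $1<\rho<\infty$, then
$$Q^*_\epsilon=(1-\epsilon+o(1))\,\frac N\kappa\left[\Big(1-\frac{\alpha-1}\rho\Big)^{\gamma}-1\right].$$

*Proof.* See Appendix E.

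Constant $\mu$ and $\beta$ give $\rho=0$. Hence, under two-sided noise, no non-repeating attack identifies a uniform victim in that regime, and the growth of $\lambda$ in (a)–(c) is necessary. Without noise, constant degrees can suffice.

Let $\Pi$ be a unit-rate Poisson counting process. Let $\Sigma(y)$ be the sum of the points in $[0,y]$ of a Poisson process of rate $\lambda$.

**Theorem 5 (Noiseless Responses).** Let $\mu$ and $\beta$ be constant, the victim uniform, and $Y_j=R_j$.

(a) Let $1<\alpha<2$ with $1/(2-\alpha)$ not an integer, and put $r=\lfloor1/(2-\alpha)\rfloor$. For every $s>0$,
$$\pi^*(sN)\to P\big(\Pi(\lambda f(s))\ge r,\ \Pi(\lambda)\ge r+1\big).$$
The least possible error probability tends to $\epsilon_0=P(\Pi(\lambda)\le r)$. For $\epsilon_0<\epsilon<1$ we have $Q^*_\epsilon=\Theta(m^{2-\alpha})$.

(b) Let $\alpha=2$. For every $y\in(0,1)$,
$$\pi^*(m^y)\to\Psi(y)\triangleq P\big(\Sigma(y)>1-y,\ \Sigma(1)>1\big).$$
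The least possible error probability tends to $\epsilon_0=e^{-\lambda}\sum_{i\ge0}\lambda^i/(i!)^2$. For $\epsilon_0<\epsilon<1$ we have $Q^*_\epsilon=m^{y_\epsilon+o(1)}$, where $y_\epsilon$ is the unique solution of $\Psi(y)=1-\epsilon$.

*Proof.* See Appendix F.

The error floor in (a) is a step function of $\alpha$, with jumps at $3/2,\,5/3,\,7/4,\dots$. At $\alpha=2$, the exponent of the query cost depends on the tolerated error.

**Remark 1.** The floors $\epsilon_0$ and the exponents $2-\alpha$ and $y_\epsilon$ also hold for every channel with $v>0$ when repetitions with fresh noise are allowed. Noiseless responses can simulate noisy ones. Conversely, $O(\log m)$ repetitions of each query recover all the noiseless responses w.h.p.

## IV. Comparison with the A-ITS

We take the A-ITS to query in order of size, with information values $\log P_M(u)+\sum_jX_{u,j}$ and any nonnegative threshold. A run that names nobody counts as an error. The strategy is defined for every $\alpha$, although [6] analyzes only $\alpha>2$.

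**Corollary 1.** In cases (a)–(c) of Theorem 4, an A-ITS with error probability at most $\epsilon$ has expected cost at least

$$\text{(a) }\ \Omega\Big(n\Big(\frac{\log m}\lambda\Big)^\gamma\Big),\qquad\text{(b) }\ m^{1/\rho-o(1)},\qquad\text{(c) }\ (1-\epsilon-o(1))\frac N\kappa\Big[\Big(1-\frac1\rho\Big)^\gamma-1\Big].$$

*Proof.* See Appendix E.

For $\alpha>2$, the A-ITS therefore exceeds the optimum by a factor $\Omega((\log m/\psi)^\gamma)$, which is unbounded by (1). For example, take $\alpha=3$, constant $\beta$ and $1<\rho<\infty$. The A-ITS needs $\Omega(n)$ queries, while the optimum is $\Theta\big(n(\log\log m/\log m)^2\big)$. The gap is a power of $m$ at $\alpha=2$, and at least a constant factor above one for $1<\alpha<2$.

## V. Conclusion

A shortlist strategy and a converse were derived for non-repeating fingerprinting attacks. Under the assumptions of Theorems 3–5 they match, and they show that $t$ queries lower the information required for identification by about $\log t$. The evaluation here does not cover the boundary $\rho=1$ or the leading constant at $\alpha=2$. For noiseless responses it does not cover $\alpha>2$ or the exponents $\alpha=2-1/i$.

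## Appendix A: Proof of Proposition 1

Let $\hat F(t)$ be the share of the $t$ largest $\tau_j$ in their total. Write $\tau_A$ and $C_A$ for sums over a set $A$ of groups.

*Step 1: comparing $F$ with $\hat F$.* Condition on the $\tau_j$ and fix $\delta\in(0,1)$. Run independent rate-one Yule processes, the $j$th starting from $\tau_j$ individuals. The labels of the first $\Delta$ births have the law of the selected groups; this is the Athreya–Karlin embedding [12].

The number $C_A(\nu)$ of births in $A$ by time $\log(1+\nu)$ is a sum of $\tau_A$ independent geometric variables of mean $\nu$. Let $|\xi|=\delta/(4+4\nu)$. Using $e^\xi-1\le\xi+\xi^2$, and $-\log(1-a)\le a+a^2$ for $|a|\le1/2$, we get

$$\log\mathbb Ee^{\xi C_A(\nu)}=-\tau_A\log\big(1-\nu(e^\xi-1)\big)\le\nu\tau_A(\xi+\delta|\xi|).$$

Hence, for $w>0$,

$$P\big(|C_A(\nu)-\nu\tau_A|>\delta\nu\tau_A+4(1+\nu)w/\delta\big)\le2e^{-w}.$$

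Take $\nu_\pm=(1\pm\delta)\Delta/\tau_{[n]}$, which are at most $2\mu$. The totals $C_{[n]}(\nu_\pm)$ have means $(1\pm\delta)\Delta$ and variances at most $6\Delta^2/n$. So w.h.p. $C_A(\nu_-)\le C_A\le C_A(\nu_+)$ for all $A$.

Now put $w=2t\log(en/t)$ and take a union bound over the at most $e^{w/2}$ sets of size $t$. For $t\to\infty$, w.h.p.

$$|F(t)-\hat F(t)|\le3\delta\hat F(t)+\frac{24}\delta\,\frac tn\log\frac{en}t.$$

The last term is $o((t/n)^{1/\gamma})$ in case (a), and $o(1)$ in the other cases. It suffices to prove the limits for $\hat F$.

*Step 2: evaluating $\hat F$.* Let $K(h)$ and $U(h)$ be the number and the sum of the popularities above $h$. Then $\hat F(K(h))=U(h)/U(0)$. The variable $K(h)$ is binomial, so it concentrates whenever its mean diverges.

(a) Let $h\to\infty$ with $h=m^{o(1)}$. Then

$$\mathbb EK(h)\sim\frac{nh^{1-\alpha}}\kappa,\qquad\mathbb EU(h)\sim\frac{nh^{2-\alpha}}{(\alpha-2)\zeta(\alpha)},\qquad\mathbb EU(0)\sim\frac{n\zeta(\alpha-1)}{\zeta(\alpha)}.$$

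The last two means are $m^{1-o(1)}$. The variances are at most $n\mathbb E\tau_1^2=O(m^{2-c})$ for some $c>0$, so both sums concentrate. Take $h=(1\pm\delta)(\kappa t/n)^{-1/(\alpha-1)}$.

(b) For $0<x<1$, we have $K(m^x)=m^{1-x+o(1)}$ w.h.p. Also, w.h.p. no popularity exceeds $\min\{m,n\log m\}=m^{1-o(1)}$. After truncation at this level, $U(m^x)$ has mean $(1-x+o(1))\,n\log m/\zeta(2)$ and variance $O(n^2\log m)$. The same holds for $U(0)$ with $x=0$. Take $x=1-y\pm\delta$.

(c) For $0<x<1$,

$$\mathbb EK(xm)\sim\frac{N(x^{1-\alpha}-1)}\kappa,\qquad\mathbb EU(xm)\sim\frac{Nm\,(1-x^{2-\alpha})}{(2-\alpha)\zeta(\alpha)}.$$

The second formula also holds at $x=0$. The variance of $U(xm)$ is $O(Nm^2)$, and $N\to\infty$, so it concentrates. Take $x=(1\pm\delta)(1+\kappa s)^{-1/(\alpha-1)}$.

In each case, the two choices give values of $K$ on either side of the required budget w.h.p. Since $\hat F$ is monotone, letting $\delta\to0$ completes the proof. ∎

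## Appendix B: Proof of Theorem 1

Condition on $M$ and draw all the responses in advance. Given the fingerprint of a user $u$, the variables $X_{u,j}$ are independent across $j$. They vanish when $p_j\in\{0,1\}$, so we consider the other groups.

*Moment bounds.* Let $u\ne M$ and $R_{u,j}=a$. Since $d_j$ is fixed, this conditioning can only lower the probability that $R_j=a$. Thus $Y_j$ has law $\overline W_j-\eta(W_a-W_{1-a})$ for some $\eta\ge0$.

For $\xi>0$, the function $W_a-W_{1-a}$ sums to zero and has the same sign as $(W_a/\overline W_j)^\xi-1$. Therefore

$$\mathbb E[e^{\xi X_{u,j}}\mid R_{u,j}=a]\le\sum_y\overline W_j(y)\Big(\frac{W_a(y)}{\overline W_j(y)}\Big)^\xi.\tag{5}$$

For $\xi=1$ the right side equals one.

If $p_j\le1/2$, the total variation distance between $W_1$ and $\overline W_j$ is at least $v/2$. Hence $\sum_y\sqrt{W_1(y)\overline W_j(y)}\le\sqrt{1-v^2/4}\le e^{-v^2/8}$. For such $j$, (5) and a direct calculation give

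$$\mathbb E[e^{X_{u,j}/2}\mid R_{u,j}=1]\le e^{-v^2/8},\qquad\mathbb E[e^{-X_j/2}\mid R_j=1]\le e^{-v^2/8}.\tag{6}$$

We also have $\mathbb E[e^{-X_j}\mid R_j=1]\le1$.

*Number of queries.* For $c\ge0$, comparison with an integral gives

$$\sum_{i\ge0}\min\{1,e^{c/2-iv^2/8}\}\le\frac{4c+9}{v^2}.$$

A user $u\ne M$ is shortlisted with probability at most $L/k$, by (5) and Markov's inequality. Its test takes an $(i+1)$st step only if the first $i$ added terms sum to at least $-b$. By (6), this has probability at most $e^{b/2-iv^2/8}$, independently of the first stage. The wrong users thus cost at most $L(4b+9)/v^2$ queries in expectation.

The test of a shortlisted victim continues only while the added terms sum to less than $\log L+b$. By (6), its expected length is at most $(4\log L+4b+9)/v^2$, which is at most $L(4b+9)/v^2$. Adding the costs gives the first bound.

*Probability of error.* For $u\ne M$, the exponential of the score is a nonnegative supermartingale starting at one, by (5). By Ville's inequality, it reaches $ke^b$ with probability at most $e^{-b}/k$. So some wrong user reaches the threshold with probability at most $e^{-b}$.

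The same inequality, applied to products of the $e^{-X_j}$, shows that the victim's added terms ever sum to less than $-b$ with probability at most $e^{-b}$.

Outside these two events, the victim is named whenever $M\le k$, $S_t\ge\log(k/L)$ and $S_t+V_t\ge\log k+b$. Since $(S_t,V_t)$ is independent of $M$, the second bound follows. ∎

## Appendix C: Proof of Theorem 2

*Reductions.* Since $P_M$ is nonincreasing, it is a mixture of the uniform distributions on the sets $[i]$. The components with $i<k$ have total weight at most $P(M<k)$. It therefore suffices to take $M$ uniform on $[i]$, and to prove both bounds with $i$ in place of $k$ and without their first term.

Fix the private coins. By truncating the strategy or adding ignored queries, we may assume that it makes exactly $t$ queries.

*Change of measure.* A *transcript* is a pair $z=(A,y_A)$ with $|A|=t$. Put

$$q(z)=\prod_{j\in A}\overline W_j(y_j),\qquad\Lambda_u(z)=\frac1{q(z)}\prod_{j\in A}W_{R_{u,j}}(y_j).$$

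Transcripts with $q(z)=0$ never occur and are omitted.

For fixed $G$, the strategy is a decision tree. Its leaves form a set $\mathcal Z_G$ of transcripts with $\sum_{z\in\mathcal Z_G}q(z)=1$. Given $M=u$, the leaf $z$ is reached with probability $q(z)\Lambda_u(z)$. Write $\Lambda_M$ for the victim's value at the leaf reached. Each leaf names only one user, so

$$P(\hat M=M,\ \Lambda_M\le e^x)\le e^x/i.\tag{7}$$

For $t=n$ we have $\Lambda_M=e^{S_n}$, which proves (4).

Next define

$$h_u(z)=\Lambda_u(z)\,\mathbb 1\{\Lambda_u(z)\le e^x,\ \mathbf R_u\in\mathcal H\},\qquad\phi_G(z)=\frac1i\sum_{u\le i}h_u(z).$$

Let $\phi(z)=\mathbb E\phi_G(z)$ and $E=\mathbb E\max_z(\phi(z)-\phi_G(z))$. Then

$$P(\Lambda_M\le e^x,\ \mathbf R_M\in\mathcal H)=\mathbb E\sum_{z\in\mathcal Z_G}q(z)\phi_G(z)\ge\mathbb E\sum_{z\in\mathcal Z_G}q(z)\phi(z)-E.$$

For a fixed transcript $z=(A,y_A)$,

$$q(z)\phi(z)=P\Big(Y_A=y_A,\ \sum_{j\in A}X_j\le x,\ \mathbf R_M\in\mathcal H\Big).$$

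For each fixed graph $g$, the tree with leaves $\mathcal Z_g$ is a blind rule. Hence

$$\sum_{z\in\mathcal Z_g}q(z)\phi(z)\ge P(\mathbf R_M\in\mathcal H)-B_t(x,\mathcal H).$$

Combining these relations with (7) gives

$$P(\hat M=M,\ \mathbf R_M\in\mathcal H)\le e^x/i+B_t(x,\mathcal H)+E.\tag{8}$$

*Bounding $E$.* Fix $z$ and $\xi>0$. Suppose first that all entries $R_{u,j}$ are independent Bernoulli$(p_j)$ variables. The $h_u$ are then independent and nonnegative. They have mean $\phi$ and second moment at most $e^x\,\mathbb E\Lambda_u=e^x$. The inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives

$$\mathbb E\exp\big(\xi i(\phi-\phi_G)\big)\le\exp(i\xi^2e^x/2).\tag{9}$$

We transfer (9) to prescribed sizes in two steps.

First, given the columns in $A$, each $e^{-\xi h_u}$ is nonincreasing in the remaining entries of row $u$. By Proposition 2, making those entries independent can only increase the left side of (9).

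Second, the columns in $A$ are independent Bernoulli columns conditioned on their sums. The sequence $g(d)=d^de^{-d}/d!$, with $g(0)=1$, is decreasing. By Stirling's bound,

$$P(\mathrm{Bin}(m,d/m)=d)=\frac{g(d)g(m-d)}{g(m)}\ge g(d)\ge\frac1{e\sqrt{1+d}}.$$

The conditioning therefore multiplies the bound (9) by at most

$$\prod_{j\in A}e\sqrt{1+d_j}\le\big(e\sqrt{1+\Delta/t}\big)^t.$$

There are at most $(2en/t)^t$ transcripts. Since $t\le n\le\Delta$, the product of these two factors is at most $e^{2t\ell_t}$. Summing over transcripts and applying Jensen's inequality yields

$$\xi iE\le2t\ell_t+i\xi^2e^x/2.$$

The best choice of $\xi$ gives $E\le2\sqrt{e^xt\ell_t/i}$.

Finally, $e^x/i\le\sqrt{e^xt\ell_t/i}$ unless $e^x>i$, in which case the claim is trivial. So (8) proves (3). ∎

## Appendix D: Proof of Theorem 3

With two-sided noise, the $X_j$ lie in a bounded interval that depends only on the channel. On that interval $x^2\le c_W(x+e^{-x}-1)$ for some constant $c_W$. Moreover $\mathbb E[e^{-X_j}\mid R_j]=1$. Consequently,

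$$\mathbb EX_j^2\le c_WI_j,\qquad\mathbb E(R_jX_j)^2\le c_W\,\mathbb E(R_jX_j).\tag{10}$$

Write $J=J(t)$. The hypothesis implies $J\to\infty$, and hence $t\to\infty$.

*Upper bound.* Under a blind rule, $\sum_{j\in A}(X_j-I_j)$ is a sum of martingale differences, and $\sum_{j\in A}I_j\le J$. By (10), its variance is at most $c_WJ$. With $x=(1+\delta/2)J$, Chebyshev's inequality gives $B_t(x,\{0,1\}^n)\to0$.

Apply (3) with $k=te^{(1+\delta)J}$. Its last term is $3\sqrt{\ell_te^{-\delta J/2}}$, which tends to zero.

*Lower bound.* Run the S-ITS with a first stage of length $t'=\lceil(1-\delta/3)t\rceil$, a fixed $b$, and

$$k=\min\{m,\lfloor te^{(1-\delta)J}\rfloor\},\qquad L=\max\{1,te^{-\delta J/3}\}.$$

Since the $I_j$ are nonincreasing, $J(t')\ge(1-\delta/3)J$. Also $\log(k/L)\le(1-2\delta/3)J$. By (10), $S_{t'}\ge\log(k/L)$ w.h.p.

Each term of $V_{t'}$ has nonnegative mean, so $\mathbb EV_{t'}\ge\mathbb EV_t$. The second hypothesis and (10) then give $V_{t'}\ge\log t+b\ge\log L+b$ w.h.p.

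The second stage has expected length $O(L)=o(t)$, so the attack ends within $t$ queries w.h.p. Theorem 1 gives $\pi^*(t)\ge P(M\le k)-2e^{-b}-o(1)$. Let $b\to\infty$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

Here and in Appendix F, we condition on the $C_j$ and treat the limits in Proposition 1 as deterministic. This is justified because every subsequence has a further subsequence along which any given countable family of these limits holds almost surely. Bounded convergence then removes the conditioning from all success probabilities. The relations (2) are applied after it is removed.

*Information in the largest groups.* We always have $I_j\le p_jD$. As $p_j\to0$,

$$I_j\ge\mathbb E(R_jX_j)=p_jD(W_1\|\overline W_j)=(1-o(1))\,p_jD.$$

At most $t_0=\lambda\log m=m^{o(1)}$ groups have $C_j>m/\log m$. Discarding these groups gives

$$(1-o(1))\lambda D\,[F(t)-F(t_0)]\le J(t)\le\lambda DF(t),\tag{11}$$

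$$\mathbb EV_t\ge(1-o(1))\lambda D\,[1-F(t)-F(t_0)].\tag{12}$$

*The case $\rho<1$.* The variable $S_n$ has mean at most $\lambda D$ and variance at most $c_W\lambda D$. So w.h.p. $S_n\le x$, where $x=\frac{1+\rho}2\log m$. Apply (4) with $k=m/\log m$.

*The case $\rho>1$.* In case (a), let $T$ be the expression that multiplies $1-\epsilon+o(1)$ in the theorem. We have $\psi\to\infty$ and $\psi=o(\log m)$. Hence $T=o(n)$, $T=m^{1-o(1)}$, and

$$\log(m/T)=\psi-\gamma\log\psi+O(1)\sim\psi.$$

For each budget $t$ in the table below, Proposition 1 shows that $F(t_0)=o(F(t))$. The entries then follow from (11), (12) and Proposition 1.

| Case | Budget $t$ | $g=\lim J(t)/\log(m/t)$ | Lower bound on $\liminf\mathbb EV_t/\log t$ |
|---|---|---|---|
| (a) | $cT$ | $c^{1/\gamma}$ | $\rho$ |
| (b) | $m^y$ | $\rho y/(1-y)$ | $\rho(1-y)/y$ |
| (c) | $sN$ | $\rho f(s)/(\alpha-1)$ | $\rho(1-f(s))/(2-\alpha)$ |

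In all three cases $\log(m/t)\to\infty$, and $\ell_t=2+\log\lambda+\log(m/t)=O(J(t))$. So the first hypothesis of Theorem 3 holds.

The limit $g$ is continuous and strictly increasing in the parameter of the budget. It equals one at

$$c=1,\qquad y=\frac1{1+\rho},\qquad s=\frac1\kappa\Big[\Big(1-\frac{\alpha-1}\rho\Big)^\gamma-1\Big],$$

respectively. At these points the last column equals $\rho$, $\rho^2$ and $(\rho-\alpha+1)/(2-\alpha)$. Each of these exceeds one, so the second hypothesis of Theorem 3 holds nearby.

If $g<1$, then $te^{(1+\delta)J(t)}=o(m)$ for small $\delta$, and so $\pi^*(t)\to0$. If $g$ is slightly above one, then $te^{(1-\delta)J(t)}\ge m$ for small $\delta$, and so $\pi^*(t)\to1$. Theorem 4 follows from (2). ∎

*Proof of Corollary 1.* The A-ITS names the victim within $t$ queries only if one of the first $t$ partial sums of the $X_j$, taken in order of size, exceeds $\log m$. These sums have means at most $J(t)$ and variances at most $c_WJ(t)$. If $\limsup J(t)/\log m<1$, Kolmogorov's inequality shows that this event has vanishing probability. Then $\mathbb EQ\ge(1-\epsilon-o(1))t$.

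By (11) and Proposition 1, this condition holds for the following budgets:

- in (a), every $t=o(n(\log m/\lambda)^\gamma)$ with $t=m^{1-o(1)}$;
- in (b), $t=m^y$ with $y<1/\rho$;
- in (c), $t=sN$ with $f(s)<1/\rho$.

These give the three bounds. ∎

## Appendix F: Proof of Theorem 5

Proposition 1 gives $F(1)\to0$. Thus no group is full, $\max_jp_j\to0$ and $\sum_jp_j=\lambda$. The groups are ordered by size, so $p_j\le\lambda/j$.

If $R_j=1$, then $X_j=\log(1/p_j)$. Otherwise $0\le X_j\le2p_j$. The groups with $p_j<1/(j\log^2m)$ have total probability $o(1)$, and the victim belongs to $\lambda$ groups on average. Therefore, w.h.p. and simultaneously for all $A\subseteq[n]$,

$$\sum_{j\in A}X_j=\sum_{j\in A}R_j\log j+o(\log m).\tag{13}$$

Also $|S_t+V_t-S_n|\le2\lambda$. The numbers of the victim's groups in disjoint index ranges are independent and asymptotically Poisson, with means given by Proposition 1. Every use of Theorem 2 below takes $k=m/\log m$.

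### Part (a)

Put $\omega=2-\alpha$, so that $r\omega<1<(r+1)\omega$ and $N=\Theta(m^\omega)$. We have $f(0+)=0$ and $f(\infty)=1$. Hence w.h.p. each group $j$ of the victim has $\log j=(\omega+o(1))\log m$.

*Achievability.* Run the S-ITS with $t=s'N$ for some $s'<s$. Take $k=m$, a fixed $b$, and $L=m^l$ with $1-r\omega<l<\omega$. The second stage has expected length $o(N)$.

By (13), the event in Theorem 1 holds, up to probability $o(1)$, whenever the victim has at least $r$ groups among the first $t$ and at least $r+1$ in total. Letting $s'\uparrow s$ and $b\to\infty$ gives the lower bound on $\pi^*(sN)$.

*Converse.* Let $\mathcal H$ be the set of fingerprints with at least $r+1$ ones. Apply (4) with $x=\frac{1+r\omega}2\log m$. By (13), every strategy succeeds outside $\mathcal H$ with probability $o(1)$. So the error probability is at least $\epsilon_0-o(1)$.

Next apply (3) with $t=sN$ and $x=\xi\log m$, where $(r-1)\omega<\xi<1-\omega$. Its first and last terms vanish. By (13), it remains to bound the probability that a blind rule finds at least $r$ of the victim's groups and that the victim has at least $r+1$.

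Extend the rule so that it goes on to read all $n$ groups. Generate the responses from $\Pi$ as follows. Each group, when queried, receives the next unused interval of length $-\log(1-p_j)$. Set $R_j=1$ if that interval contains a point. By independence of increments, this produces the correct joint law.

The first $t$ intervals have total length at most $\lambda f(s)+o(1)$, and all $n$ have total length $\lambda+o(1)$. The probability is therefore at most

$$P\big(\Pi(\lambda f(s))\ge r,\ \Pi(\lambda)\ge r+1\big)+o(1).$$

This limit tends to $0$ as $s\to0$, and to $1-\epsilon_0$ as $s\to\infty$. Together with (2), this proves the remaining claims.

### Part (b)

By Proposition 1(b), the points $\log j/\log m$ with $R_j=1$ converge in law to a Poisson process of rate $\lambda$ on $[0,1]$. By (13), the pair $(S_{m^y},S_n)/\log m$ converges in law to $(\Sigma(y),\Sigma(1))$. The only atom of $\Sigma(y)$ is at zero, so $\Psi$ is continuous on $(0,1)$. Fix a small $\eta>0$.

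*Achievability.* Run the S-ITS with $t=L=m^{y-\eta}$, $k=m$ and a fixed $b$. Its expected cost is $o(m^y)$. Theorem 1 gives

$$\pi^*(m^y)\ge\Psi(y-\eta)-2e^{-b}-o(1).$$

Let $\eta\to0$ and $b\to\infty$.

*Converse.* Let $\mathcal H$ be the increasing set on which $\sum_jR_j\log j\ge(1-\eta)\log m$. By (13) and (4) with $x=(1-\eta/2)\log m$, every strategy succeeds outside $\mathcal H$ with probability $o(1)$. Letting $\eta\to0$ shows that the error probability is at least $P(\Sigma(1)\le1)-o(1)$. A sum of $i$ independent uniform variables on $[0,1]$ is at most one with probability $1/i!$. Hence $P(\Sigma(1)\le1)=\epsilon_0$.

Now apply (3) with $t=m^y$ and $x=(1-y-\eta)\log m$. Its first and last terms vanish. Under a blind rule, each query to a group of index above $m^{y+\eta}$ is positive with conditional probability at most $\lambda m^{-y-\eta}$. So w.h.p. none of these queries is positive, and $\sum_{j\in A}X_j\le S_{m^{y+\eta}}+2\lambda$. It follows that

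$$\limsup\pi^*(m^y)\le P\big(\Sigma(y+\eta)\ge1-y-\eta,\ \Sigma(1)\ge1-\eta\big).$$

The right side tends to $\Psi(y)$ as $\eta\to0$.

Finally, $\Psi(0+)=0$ and $\Psi(1-)=1-\epsilon_0$. For $y<y'$,

$$\Psi(y')-\Psi(y)\ge P\big(1-y'<\Sigma(y)\le1-y,\ \Sigma(1)-\Sigma(y)>1\big)>0.$$

Thus $y_\epsilon$ exists and is unique. Applying (2) with $t=m^y$, for $y$ on either side of $y_\epsilon$, completes the proof. ∎
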